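\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ha}{\widehat a}
\newcommand{\hl}{\widehat\ell}
\newcommand{\hL}{\widehat L}
\newcommand{\hM}{\widehat M}
\newcommand{\hb}{\widehat b}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\Bd}{B_{\mathrm{dat}}}
\allowdisplaybreaks[4]

\title{Three-Layer Neural Networks for the Deep Ritz Method Can Be Trained in Logarithmically Many Gradient Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep Ritz method (DRM) solves an elliptic equation by training a neural network on a Monte Carlo approximation of its energy. For three-layer tanh networks trained by projected gradient descent (PGD) on $n$ samples in dimension $d$, Jiao, Lai and Wang obtained the $H^1$ rate $n^{-1/(288d^3+4)}$, with half that exponent for the Dirichlet problem. Their width and number of iterations are $n^{\exp(\Theta(d))}$. For the same loss we prove the rate $n^{-1/(d+2)}$ under Robin, Neumann and Dirichlet conditions alike, using $O(n^{d/(d+2)})$ parameters and $O(\log n)$ iterations. All layers are trained with one step size, and the projection may be omitted. If the terms of the loss that contain no data are sampled more finely, $O(n)$ parameters and $O(\log n)$ iterations give the minimax rate $n^{-1/d}$ for $d\geq3$. The gain comes from a data-independent initialization at which the tangent features of the network form a multilevel frame. We also show that, for $d\geq5$, the usual regime with a zero outer layer and a step size inversely proportional to the width needs polynomially many iterations.
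\end{abstract}

\section{Introduction}

Neural networks are widely used as trial functions for partial differential equations (PDEs). In the deep Ritz method of E and Yu \cite{EY}, the energy of an elliptic problem is replaced by an average over random points, and this average is minimized by a gradient method. A full analysis of the procedure has to say how many points, how many parameters and how many gradient steps a given accuracy requires.

The number of parameters is the subject of approximation theory. Classical results on two-layer networks are surveyed in \cite{Pinkus}. Rates in Sobolev norms for smooth activations are given in \cite{GR,DLM}, and \cite{FW} obtains optimal rates for shallow sigmoidal networks with a prescribed hidden layer. The number of points is studied in \cite{Duan,JLLWY,Lu,XLH}, for exact or nearly exact minimizers of the sampled energy. The effect of imposing a Dirichlet condition by a penalty is analyzed in \cite{MZ,JLLWY}.

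Less is known about training. Tangent kernel arguments \cite{JGH,COB,LY} show that gradient descent reduces the training loss of a suitably scaled network. The speed they give depends on the smallest eigenvalue of a Gram matrix, which deteriorates as the sample grows. Jiao, Lai and Wang \cite{JLW} bounded the approximation, generalization and optimization errors of DRM together, for three-layer networks and three boundary conditions. Jiao, Li, Wu, Yang and Zhang \cite{DRMrev} obtained better exponents for the Neumann problem with deeper networks, and theirs is the complete analysis of DRM presented in the recent survey \cite{Survey}. In both works the width and the number of iterations are very large powers of the inverse accuracy. Reducing these requirements is among the open directions named in \cite{Survey}, and the analysis of unprojected gradient descent is left open in \cite{JLW}.

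\subsection{Main Results}

The following statement summarizes Theorem \ref{thm:main}, where the initialization and the step size are specified.

\begin{theorem}[informal version]\label{thm:informal}
Let $u^*$ solve \eqref{eq:pde} with a Dirichlet, Neumann or Robin condition, and let the sample size $n$ be large. There is a data-independent initialization of a three-layer tanh network with $O(n^{d/(d+2)})$ parameters such that $T=O(\log n)$ steps of gradient descent on the deep Ritz loss, with or without projection, give
\[
\|f_{W_T}-u^*\|_{H^1(\Omega)}\leq Cn^{-\frac1{d+2}}
\]
with probability at least $1-C/n$. If $d\geq3$ and the data-free terms of the loss use $O(n^{1+2/d})$ points, then $O(n)$ parameters and $O(\log n)$ steps give the error $Cn^{-1/d}$. For an inhomogeneous Robin condition with parameter $\beta$, both error bounds are multiplied by $\max\{1,1/\beta\}$.
\end{theorem}

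\subsection{Our Contributions}

The table lists the resources that suffice for an $H^1$ error $\epsilon$ when the solution lies in $H^2(\Omega)$.

\begin{center}
\small
\begin{tabular}{llll}
\hline
 & samples of the data & parameters & iterations\\
\hline
\cite{JLW}, Robin and Neumann & $\epsilon^{-(288d^3+4)}$ & $\epsilon^{-415d^4(d+3)5^{d+2}}$ & $\epsilon^{-\exp(\Theta(d))}$\\
\cite{DRMrev}, Neumann & $\epsilon^{-\Theta(d\log d)}$ & $\epsilon^{-\Theta(d^3\log^2d)}$ & $\epsilon^{-\Theta(d^3\log^2d)}$\\
\cite{Lu}, networks, Dirichlet & $\widetilde O(\epsilon^{-d-2})$ & $\widetilde O(\epsilon^{-d})$ & not analyzed\\
this paper, all three conditions & $\epsilon^{-d-2}$ & $\epsilon^{-d}$ & $\log(1/\epsilon)$\\
\quad with oversampling, $d\geq3$ & $\epsilon^{-d}$ & $\epsilon^{-d}$ & $\log(1/\epsilon)$\\
\hline
\end{tabular}
\end{center}

\begin{enumerate}
\item Plain gradient descent on all weights reduces the true $H^1$ error geometrically, with a contraction factor independent of $n$, until the error reaches the size stated above. For the standard loss, training takes $O(n^{2-2/(d+2)}\log n)$ arithmetic operations and evaluations of tanh. We know of no earlier complete analysis of DRM with a polylogarithmic number of iterations.

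\item The Dirichlet problem has the same rate and the same iteration count as the other two, although its penalty parameter tends to infinity. In \cite{JLW} the penalty halves the exponent. We also do not need $\Omega$ to be convex.

\item The rates contain no logarithmic factor. With oversampling, the number of samples is optimal, and the number of parameters is optimal up to one logarithm among networks with polynomially bounded weights. The number of iterations matches a lower bound for gradient descent on any linear model (Proposition \ref{prop:lower}).
\end{enumerate}

These gains have a price. Our initialization is constructed from the geometry of $\Omega$, whereas that of \cite{JLW} is uniformly random with a zero outer layer. Our subnetworks are also wider than theirs, by a factor depending only on $d$. Proposition \ref{prop:lower} shows that for $d\geq5$ some departure from their training regime is necessary. Corollary \ref{cor:random} shows that their type of random initialization can be kept, at polynomial width, if the projection set is changed instead. As in \cite{JLW}, the weights are polynomially large and the inner layers move very little, so the result says nothing about feature learning.

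\subsection{Related Works}

The closest works are \cite{JLW,DRMrev}, which build on the analysis of regression by Kohler and Krzy\.zak \cite{KK}. There the width is chosen so large that some randomly initialized subnetworks are close to those of a good approximant. We use this idea only in Corollary \ref{cor:random}. Sampling the gradient term more finely than the data terms was proposed by Lu, Chen, Lu, Ying and Blanchet \cite{Lu}. They obtained the rate $n^{-1/d}$ for a Fourier estimator, together with a matching lower bound for noisy data. Their rate for networks is $n^{-1/(d+2)}\log^{1/2}n$, for an exact minimizer.

Our features are a variant of the multilevel system of Bramble, Pasciak and Xu \cite{BPX}, and the frame bounds follow the standard pattern \cite{Xu}. Griebel \cite{Griebel} interpreted multilevel methods as simple iterations on such a redundant system. Domains not resolved by the coarse grids are treated in \cite{KY}. Diagonal scaling and aggregation of cut cells are established tools for unfitted finite elements \cite{GrossReusken,BVM}. Preconditioning of neural PDE solvers is studied in \cite{DBMB}, and \cite{BDDO} uses multilevel frames in the output of networks for parametric PDEs. We also borrow the representation of finite elements by networks \cite{HLXZ}, linearization by large output weights with cancelling signs \cite{COB}, and the general idea that a designed initialization lets gradient descent carry out another algorithm \cite{AS}.

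The main new difficulty is to combine these tools with Monte Carlo sampling. Cells that meet $\Omega$ in a tiny set slow the iteration down if they are not rescaled, and they receive too few samples to be rescaled safely. We discard the worst of them and show that the iterates put so little weight on the fine levels that this does not affect the rate.

\subsection{Organization of This Paper}

Section 2 describes the method and Section 3 collects the tools. Section 4 decomposes the error. Sections 5, 6 and 7 treat approximation, generalization and optimization. Section 8 contains the main theorem and the lower bounds, and Section 9 concludes. Two proofs are deferred to the appendices.

\section{Deep Ritz Method}

Let $\Omega\subset(0,1)^d$ be a domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. We study
\begin{equation}\label{eq:pde}
-\Delta u+wu=f\quad\text{in }\Omega
\end{equation}
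with one of the boundary conditions
\[
u=0\ \ \text{(Dirichlet)},\qquad \partial_\nu u=g\ \ \text{(Neumann)},\qquad u+\beta\partial_\nu u=g\ \ \text{(Robin, $\beta>0$)}.
\]
The solutions are denoted by $u_D$, $u_N$ and $u_R$. We assume
\begin{equation}\label{eq:ass}
f,w\in L^\infty(\Omega),\qquad w\geq c_w>0,\qquad g\in H^{1/2}(\Gamma)\cap L^\infty(\Gamma).
\end{equation}
Boundedness of $g$ is not listed in \cite{JLW}, but the bounded-differences step there uses it. Remark \ref{rem:unbounded} covers unbounded $g$. The letters $C,c$ denote positive constants that depend only on $d$, $\Omega$, $c_w$ and upper bounds for the norms in \eqref{eq:ass}. They never depend on $\beta$ or on the sample sizes.

For $\gamma\geq0$ and a function $q$ on $\Gamma$, put
\[
a(v,v')=\int_\Omega(\nabla v\cdot\nabla v'+wvv')+\gamma\int_\Gamma vv',\qquad \ell(v)=\int_\Omega fv+\int_\Gamma qv,\qquad \|v\|_a^2=a(v,v).
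\]
From now on $u$ is the minimizer of $\frac12a(v,v)-\ell(v)$ over $H^1(\Omega)$, so that $a(u,\cdot)=\ell$. The choice $(\gamma,q)=(0,g)$ gives $u=u_N$, and $(\gamma,q)=(1/\beta,g/\beta)$ gives $u=u_R$. For the Dirichlet problem we take $q=0$ and $\gamma$ large. We write
\[
\Bd=\|f\|_{L^\infty(\Omega)}+\|q\|_{L^\infty(\Gamma)}+\|q\|_{H^{1/2}(\Gamma)}.
\]

Let $X_1,X_2,\dots$ be uniform on $\Omega$ and $Y_1,Y_2,\dots$ uniform on $\Gamma$, all independent. For $N\geq n$ the discrete loss is $\hL(v)=\frac12\ha(v,v)-\hl(v)$, where
\begin{align*}
\ha(v,v')&=\frac{|\Omega|}N\sum_{i=1}^N(\nabla v\cdot\nabla v')(X_i)+\frac{\gamma|\Gamma|}N\sum_{i=1}^N(vv')(Y_i)+\frac{|\Omega|}n\sum_{i=1}^n(wvv')(X_i),\\
\hl(v)&=\frac{|\Omega|}n\sum_{i=1}^n(fv)(X_i)+\frac{|\Gamma|}n\sum_{i=1}^n(qv)(Y_i).
\end{align*}
For $N=n$ this is exactly the loss of \cite{JLW}. For every $N$, each of $f,w,g$ is evaluated at only $n$ points.

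As in \cite{JLW}, the network is a sum of $A$ three-layer subnetworks with activation $\sigma=\tanh$:
\[
f_W(x)=\sum_{s=1}^A\Big[W_s^3\,\sigma\big(W_s^2\,\sigma(W_s^1x+b_s^1)+b_s^2\big)+b_s^3\Big].
\]
Here $W_s^1\in\R^{m_1\times d}$, $W_s^2\in\R^{m_2\times m_1}$ and $W_s^3\in\R^{1\times m_2}$. The widths $m_1,m_2$ will depend only on $d$, so there are $O(A)$ parameters. Given a closed convex set $\mathcal C$ and a step size $\eta$, PGD is the iteration
\begin{equation}\label{eq:pgd}
W_{t+1}=\mathrm{proj}_{\mathcal C}\big(W_t-\eta\nabla_W\hL(f_{W_t})\big).
\end{equation}
When $\mathcal C$ is the whole parameter space, this is gradient descent.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_U$ for the norm of $L^2(U)$. Forms and functionals act on vector-valued functions entry by entry. Throughout, $r_j=2^{-j}$ for $j\geq0$.

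\subsection{Sobolev Spaces}

Let $\Sigma_r=\{x\in\R^d:\operatorname{dist}(x,\Gamma)<r\}$. Since $\Gamma$ is smooth, $\Sigma_r$ meets a ball of radius $r'$ in measure at most $Cr(r')^{d-1}$. We use the extension and trace theorems freely, including the inequality \cite{Grisvard}
\begin{equation}\label{eq:trace}
\|v\|_\Gamma^2\leq C\|v\|_\Omega\|v\|_{H^1(\Omega)}.
\end{equation}

\begin{lemma}\label{lem:hardy}
Let $v\in H^1(\R^d)$. Then $\|v\|_{\Sigma_r}^2\leq Cr\|v\|_{H^1(\R^d)}^2$ for $r>0$, and for each fixed $k\geq1$,
\[
\sum_{j:\,\gamma r_j>1}r_j^{-2}\|v\|_{\Sigma_{kr_j}}^2\leq C_k\big(\|v\|_{H^1(\R^d)}^2+\gamma\|v\|_\Gamma^2\big).
\]
\end{lemma}
\begin{proof}
Use coordinates $x=y+t\nu(y)$ in a fixed tubular neighborhood of $\Gamma$. Strips wider than this neighborhood are controlled by $\|v\|_{\R^d}$. Put $z(y,t)=v(y,t)-v(y,0)$, so that $\|v\|_{\Sigma_r}^2\leq Cr\|v\|_\Gamma^2+2\|z\|_{\Sigma_r}^2$. Hardy's inequality on each normal line gives $\int z^2t^{-2}\leq C\|\nabla v\|_{\R^d}^2$, and the first claim follows. For the second, use also $\sum_{\gamma r_j>1}r_j^{-1}\leq2\gamma$ and $\sum_{kr_j>|t|}r_j^{-2}\leq2k^2t^{-2}$.
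\end{proof}

\begin{lemma}\label{lem:reg}
Uniformly in $\gamma\geq0$,
\[
\|u\|_{H^2(\Omega)}+\gamma\|u\|_\Gamma+\gamma\|u-u_D\|_{H^1(\Omega)}\leq C\big(\|f\|_\Omega+\|q\|_{H^{1/2}(\Gamma)}\big).
\]
\end{lemma}
\begin{proof}
Penalty estimates of this kind are known \cite{MZ,JLLWY}. Appendix \ref{app:reg} contains a short proof.
\end{proof}

\subsection{Finite Element Spaces}\label{sec:fe}

The hyperplanes $x_i\in r_j\Z$ and $x_i-x_k\in r_j\Z$ divide $\R^d$ into simplices. These form the Kuhn triangulation $\mathcal T_j$, which is refined by $\mathcal T_{j+1}$. The hat function at $z\in r_j\Z^d$ is $\phi_{j,z}(x)=\Lambda((x-z)/r_j)$, where
\begin{equation}\label{eq:hat}
\Lambda(y)=\max\Big\{0,\min_{0\leq i\neq k\leq d}(1-y_i+y_k)\Big\},\qquad y_0:=0.
\end{equation}
The set $\omega_{j,z}=\{\phi_{j,z}>0\}$ is open and convex, with volume $(d+1)r_j^d$.

Let $V_j\subset L^2(\R^d)$ consist of the continuous functions that are affine on each simplex of $\mathcal T_j$, and let $Q_j$ be the $L^2$ projection onto $V_j$. For $v\in V_j$ and $K\in\mathcal T_j$, the quantity $\|v\|_K^2$ is comparable to $r_j^d\sum_{z}v(z)^2$, summed over the vertices of $K$. We use the usual inverse inequalities and the estimate \cite{BS}
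\begin{equation}\label{eq:jackson}
\|v-Q_jv\|_{\R^d}+r_j\|\nabla(v-Q_jv)\|_{\R^d}\leq Cr_j^k|v|_{H^k(\R^d)},\qquad k=1,2.
\end{equation}
Splitting the Fourier transform at $|\xi|=1/r_j$ gives $\|v-Q_jv\|_{\R^d}^2\leq C\int\min\{1,r_j|\xi|\}^4|\hat v|^2d\xi$. Hence
\begin{equation}\label{eq:besov}
\sum_{j\geq0}r_j^{-2}\|v-Q_jv\|_{\R^d}^2\leq C\|\nabla v\|_{\R^d}^2.
\end{equation}

Now fix an integer $J\geq J_0$, where $J_0$ is a sufficiently large constant, and set
\[
h=2^{-J},\qquad \tau=J^2h^2,\qquad \kappa=h^{2-d}+J.
\]
Note that $\sum_{j\leq J}r_j^{2-d}\leq C\kappa$. Through Section 7 we assume
\begin{equation}\label{eq:sizes}
0\leq\gamma\leq h^{-1},\qquad N\geq h^{-d-2},\qquad n\geq\kappa h^{-2}=h^{-d}+Jh^{-2}.
\end{equation}

For $z\in h\Z^d$ let $\mu_z=h^{-d}|\omega_{J,z}\cap\Omega|$. Call $z$ \emph{good} if $\mu_z\geq\tau$, \emph{bad} if $0<\mu_z<\tau$, and \emph{active} in either case. We use the scaled hat functions
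\begin{align*}
\psi_{j,z}&=r_j^{1-d/2}\phi_{j,z}&&\text{for $j<J$, if $\omega_{j,z}\subset\Omega$, or if $\omega_{j,z}$ meets $\Omega$ and $\gamma r_j\leq1$};\\
\psi_{J,z}&=\mu_z^{-1/2}h^{1-d/2}\phi_{J,z}&&\text{for good $z$}.
\end{align*}
List them as $\psi_1,\dots,\psi_A$. Then $A\leq C(d)h^{-d}$, and each $\psi_s$ will correspond to one subnetwork. With $x_0:=1$ and $p=(d+1)A$, define the vector of \emph{features} and its synthesis operator by
\[
\Phi(x)=(x_i\psi_s(x))_{0\leq i\leq d,\ 1\leq s\leq A},\qquad S\alpha=\alpha\cdot\Phi\quad(\alpha\in\R^p).
\]
The factors $x_i$ appear because the weights of a neuron are trained together with its bias. Let $\alpha^j$ and $\Phi^j$ denote the parts belonging to level $j$. The diagonal matrix
\[
D\alpha=\sum_{j\leq J}(h/r_j)^{1/4}\alpha^j
\]
damps the coarse levels, and satisfies $\|D\|\leq1$ and $\|D^{-1}\|\leq h^{-1/4}$.

Every bad node $z$ lies within $Ch$ of $\Gamma$. By smoothness of $\Gamma$ we can choose a node $\pi z$ with $|\pi z-z|\leq Ch$ and $\omega_{J,\pi z}\subset\Omega$; such a node is good. For good $z$ put $\pi z=z$. For $v\in C(\R^d)$ define
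\[
Pv=\sum_{z\text{ active}}v(\pi z)\phi_{J,z},\qquad V=\operatorname{range}P,\qquad S_0=PS,\qquad E=S-S_0.
\]
Then $P^2=P$, and $Pv$ depends only on the values of $v$ at good nodes. An element of $V$ that vanishes on $\Omega$ is zero, so $a$ is an inner product on $V$. The adjoint $S_0^*:V\to\R^p$ refers to this inner product.

Finally, we use the scaled norms
\[
\|v\|_h=\|\nabla v\|_\Omega+h^{-1}\|v\|_\Omega,\qquad \|v\|_{h,\infty}=h^{d/2}\tau^{1/2}\big(\|\nabla v\|_{L^\infty(\Omega)}+h^{-1}\|v\|_{L^\infty(\Omega)}\big).
\]
By \eqref{eq:trace} and $\gamma\leq1/h$, we have $c\|v\|_{H^1(\Omega)}\leq\|v\|_a\leq C\|v\|_h$.

\subsection{Concentration Inequalities}

\begin{lemma}[\cite{Tropp,Bousquet}]\label{lem:conc}
Let $\overline Z$ be the mean of $k$ independent copies of $Z$, and let $x>0$.
\begin{enumerate}[label=(\arabic*)]
\item Let $Z$ be a $p_1\times p_2$ matrix with $\|Z\|\leq B$ and $\|\EE ZZ^T\|,\|\EE Z^TZ\|\leq\varsigma^2$. With probability at least $1-(p_1+p_2)e^{-x}$,
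\[
\|\overline Z-\EE Z\|\leq C\big(\varsigma\sqrt{x/k}+Bx/k\big).
\]
\item Let $Z$ be a vector with $|Z|\leq B$ and $\sup_{|y|=1}\EE(y\cdot Z)^2\leq\varsigma^2$. With probability at least $1-e^{-x}$,
\[
|\overline Z-\EE Z|\leq C\big(\sqrt{\EE|Z|^2/k}+\varsigma\sqrt{x/k}+Bx/k\big).
\]
\end{enumerate}
\end{lemma}

Part (1) is the matrix Bernstein inequality. Part (2) is Bousquet's form of Talagrand's inequality, applied to linear functionals of norm one.

\section{Error Decomposition}

We compare the network with gradient descent on the linear model $S\alpha$. Put $M=a(\Phi,\Phi^T)$, $\hM=\ha(\Phi,\Phi^T)$ and $\hb=\hl(\Phi)$. These are defined almost surely, because $\Phi$ is Lipschitz. Let
\begin{equation}\label{eq:lin}
\alpha_0=0,\qquad\alpha_{t+1}=\alpha_t-\eta_0G_t,\qquad G_t=\hM\alpha_t-\hb.
\end{equation}

\begin{lemma}\label{lem:dec}
Let $u_h\in V$, and put $e_t=S_0\alpha_t-u_h$ and $R=\ha(u_h,\Phi)-\hl(\Phi)$. Then
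\begin{equation}\label{eq:dec}
f_{W_t}-u=\big[(u_h-u)+E\alpha_t\big]+e_t+\big[f_{W_t}-S\alpha_t\big].
\end{equation}
Moreover $G_t=S_0^*e_t+\zeta_t$ and $e_{t+1}=(I-\eta_0S_0S_0^*)e_t-\eta_0S_0\zeta_t$, where for all $\alpha\in\R^p$,
\begin{equation}\label{eq:zeta}
\zeta_t\cdot\alpha=a(e_t,E\alpha)+a(E\alpha_t,S\alpha)+(\ha-a)(e_t+E\alpha_t,S\alpha)+R\cdot\alpha.
\end{equation}
\end{lemma}
\begin{remark}
The first bracket in \eqref{eq:dec} is the approximation error. The last two terms in \eqref{eq:zeta} contain the generalization error. The optimization error consists of the contraction of $e_t$ and the last bracket in \eqref{eq:dec}.
\end{remark}
\begin{proof}
We have $S\alpha_t=u_h+e_t+E\alpha_t$, which gives \eqref{eq:dec} and $G_t\cdot\alpha=\ha(e_t+E\alpha_t,S\alpha)+R\cdot\alpha$. Write $\ha=a+(\ha-a)$ and $a(e_t,S\alpha)=S_0^*e_t\cdot\alpha+a(e_t,E\alpha)$ to obtain \eqref{eq:zeta}. Applying $S_0$ to \eqref{eq:lin} gives the recursion.
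\end{proof}

\section{Approximation Error}

We show that the features are close to a frame of $V$, with bounds independent of $h$ and $\gamma$, and that $V$ approximates $u$. Put $\Sigma=\Omega\cap\Sigma_{3\sqrt d\,h}$.

\begin{lemma}\label{lem:basic}
For $j\leq J$ and $\alpha\in\R^p$,
\begin{gather}
\|\nabla S\alpha^j\|_\Omega+r_j^{-1}\|S\alpha^j\|_\Omega+r_j^{-1/2}\|S\alpha^j\|_\Gamma\leq C|\alpha^j|,\label{eq:level}\\
\|S\alpha\|_{h,\infty}+\|S\alpha\|_{H^1(\Sigma)}\leq C|D\alpha|.\label{eq:sup}
\end{gather}
On $\Omega\setminus\Sigma$ we have $|\nabla\Phi|^2\leq Ch^{-d}$ and $|\Phi|^2\leq C\kappa$. For $K\in\mathcal T_J$,
\begin{equation}\label{eq:cell}
\|\nabla\Phi\|_{K\cap\Omega}^2\leq C,\qquad\|\Phi\|_{K\cap\Omega}^2\leq C\kappa h^d,\qquad\|\Phi\|_\Gamma^2\leq C\kappa.
\end{equation}
\end{lemma}
\begin{proof}
The features of one level have bounded overlap. A feature $\varphi$ of level $j<J$ satisfies $|\nabla\varphi|+r_j^{-1}|\varphi|\leq Cr_j^{-d/2}$. At level $J$ there is an extra factor $\mu_z^{-1/2}$. This factor is at most $\tau^{-1/2}$, and it is at most $1$ if the feature does not vanish on $\Omega\setminus\Sigma$. In $L^2(\Omega)$ norms it is cancelled by $|\omega_{J,z}\cap\Omega|=\mu_zh^d$.

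These facts and \eqref{eq:trace} give \eqref{eq:level}, the bounds on $\Omega\setminus\Sigma$, and the first two bounds in \eqref{eq:cell}. The third follows from \eqref{eq:level}, since at most $Cr_j^{1-d}$ features of level $j$ are nonzero on $\Gamma$. Next,
\begin{align*}
|D^{-1}\nabla\Phi|^2&\leq C\sum_{j<J}(r_j/h)^{1/2}r_j^{-d}+Ch^{-d}/\tau\leq Ch^{-d}/\tau,\\
|D^{-1}\Phi|^2&\leq Ch^{-1/2}\kappa+Ch^{2-d}/\tau\leq Ch^{2-d}/\tau,
\end{align*}
which bounds $\|S\alpha\|_{h,\infty}$. Finally, $|\Sigma\cap\omega_{j,z}|\leq Chr_j^{d-1}$ gives $\|S\alpha^j\|_{H^1(\Sigma)}\leq C(h/r_j)^{1/2}|\alpha^j|$ for $j<J$, and \eqref{eq:level} gives the same for $j=J$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:geom}
\sum_{j\leq J}(h/r_j)^{1/2}|\alpha^j|\leq C|D\alpha|,
\end{equation}
and \eqref{eq:sup} follows.
\end{proof}

\begin{lemma}\label{lem:upper}
We have $\|M\|+\|DMD^{-1}\|\leq C$. In particular, $\|S\alpha\|_a\leq C|\alpha|$.
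\end{lemma}
\begin{proof}
Let $j\leq k$, $v=S\alpha^j$ and $v'=S\widetilde\alpha^k$, with $|\alpha^j|=|\widetilde\alpha^k|=1$. We claim that
\begin{equation}\label{eq:scs}
|a(v,v')|\leq C(r_k/r_j)^{1/2}.
\end{equation}
By \eqref{eq:level}, the term containing $w$ is at most $Cr_jr_k$. If $\gamma r_j>1$, then $v$ vanishes on $\Gamma$. Otherwise the boundary term is at most $C\gamma(r_jr_k)^{1/2}\leq C(r_k/r_j)^{1/2}$. For $j=k$ the gradient term is also bounded by \eqref{eq:level}.

Let $j<k$. Write $v=\sum_ix_iv_i$ with $v_i\in V_j$ and $\|\nabla v_i\|_{\R^d}\leq C$. Split $v'=v_1'+v_2'$, where $v_1'$ collects the features for which $\omega_{k,z}\subset K\cap\Omega$ for some $K\in\mathcal T_j$. On each such $K$ we have $\Delta v=2\sum_{i\geq1}\partial_iv_i$. Integration by parts therefore gives
\[
\Big|\int_\Omega\nabla v\cdot\nabla v_1'\Big|\leq C\|v_1'\|_\Omega\leq Cr_k.
\]
The function $v_2'$ is supported within distance $Cr_k$ of $\Gamma$ or of the faces of $\mathcal T_j$. This set meets each $\omega_{j,z}$ in measure at most $Cr_kr_j^{d-1}$, so the $L^2$ norm of $\nabla v$ on it is at most $C(r_k/r_j)^{1/2}$. Since $\|\nabla v_2'\|_\Omega\leq C$, this proves \eqref{eq:scs}.

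Thus the $(j,k)$ blocks of both $M$ and $DMD^{-1}$ have norm at most $C2^{-|j-k|/4}$. Schur's test completes the proof.
\end{proof}

\begin{lemma}\label{lem:E}
Let $[\alpha]=(h^2|\alpha|^2+\tau|D\alpha|^2)^{1/2}$. Then
\[
\|E\alpha\|_h+\|E\alpha\|_{h,\infty}\leq C[\alpha]\leq CJh|\alpha|.
\]
\end{lemma}
\begin{proof}
Let $I_h$ be nodal interpolation on $\mathcal T_J$. Write $S\alpha=\sum_ix_iv_i$, where each $v_i\in V_J$ has the form $S\alpha'$ with $|\alpha'|\leq|\alpha|$. On each simplex, $x_iv_i$ is a quadratic whose Hessian is bounded by $C|\nabla v_i|$. Hence, pointwise,
\[
|\nabla(I-I_h)S\alpha|+h^{-1}|(I-I_h)S\alpha|\leq Ch\sum_i|\nabla v_i|.
\]
By Lemma \ref{lem:upper} and \eqref{eq:sup}, both norms of $(I-I_h)S\alpha$ are at most $Ch|\alpha|$.

For continuous $v$ put $|v|_\bad^2=h^{d-2}\sum_{z\text{ bad}}|v(z)-v(\pi z)|^2$. On $\Omega$ we have
\begin{equation}\label{eq:bad}
(I_h-P)v=\sum_{z\text{ bad}}(v(z)-v(\pi z))\phi_{J,z}.
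\end{equation}
Since $\mu_z<\tau$ at bad nodes, both norms of \eqref{eq:bad} are at most $C\tau^{1/2}|v|_\bad$. By \eqref{eq:geom}, it remains to show that $|S\alpha^j|_\bad^2\leq C(h/r_j)|\alpha^j|^2$.

A feature of level $j<J$ has Lipschitz constant at most $Cr_j^{-d/2}$. It is nonzero at $z$ or at $\pi z$ for at most $C(r_j/h)^{d-1}$ bad nodes $z$. Bounded overlap gives
\[
|S\alpha^j|_\bad^2\leq Ch^{d-2}\cdot h^2r_j^{-d}\cdot(r_j/h)^{d-1}|\alpha^j|^2=C(h/r_j)|\alpha^j|^2.
\]
Features of level $J$ vanish at every bad node $z$, and their values at $\pi z$ are at most $h^{1-d/2}$. The map $\pi$ is at most $C$-to-one, so $|S\alpha^J|_\bad\leq C|\alpha^J|$.
\end{proof}

\begin{proposition}\label{prop:frame}
Every $v\in V$ equals $S_0\alpha$ for some $\alpha$ with $|\alpha|\leq C\|v\|_a$. Consequently, $cI\leq S_0S_0^*\leq CI$ on $V$, and $\|v\|_{h,\infty}\leq C\|v\|_a$ for $v\in V$.
\end{proposition}
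\begin{proof}
Extend $v|_\Omega$ to $\widetilde v$ with $\|\widetilde v\|_{H^1(\R^d)}\leq C\|v\|_a$. For $j<J$, call $\phi_{j,z}$ \emph{retained} if $\gamma r_j\leq1$ or $\omega_{j,z}\cap\Gamma=\emptyset$. Let $v_j$ be obtained from the nodal expansion of $Q_j\widetilde v$ by keeping only the retained hats. Nothing is deleted if $\gamma r_j\leq1$. Otherwise
\[
\|v_j-Q_j\widetilde v\|_{\R^d}\leq C\|Q_j\widetilde v\|_{\Sigma_{Cr_j}}\leq C\|\widetilde v\|_{\Sigma_{Cr_j}}+C\|\widetilde v-Q_j\widetilde v\|_{\R^d}.
\]
Lemma \ref{lem:hardy} and \eqref{eq:besov} yield
\begin{equation}\label{eq:vj}
\sum_{j<J}r_j^{-2}\|\widetilde v-v_j\|_{\R^d}^2\leq C\|v\|_a^2.
\end{equation}

A hat of level $j-1$ is a combination of hats of level $j$ whose supports lie inside its own. Thus $v_j-v_{j-1}$, with $v_{-1}=0$, is a combination of retained hats of level $j$. Each retained hat either vanishes on $\Omega$ or is a multiple of one of the $\psi_s$. Using only the features with $i=0$, we get $v_j-v_{j-1}=S\alpha^j$ on $\Omega$, with $|\alpha^j|\leq Cr_j^{-1}\|v_j-v_{j-1}\|_{\R^d}$. By \eqref{eq:vj}, $\sum_{j<J}|\alpha^j|^2\leq C\|v\|_a^2$.

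Put $e=v-\sum_{j<J}S\alpha^j\in V_J$. Lemma \ref{lem:upper} bounds $\|\nabla e\|_\Omega$, and \eqref{eq:vj} bounds $h^{-1}\|e\|_\Omega$, so $\|e\|_h\leq C\|v\|_a$. Give $\psi_{J,z}$ the coefficient $\mu_z^{1/2}h^{d/2-1}e(z)$. If $z$ is a vertex of $K\in\mathcal T_J$ and $x$ is an interior point of $K$, then $|e(z)|\leq|e(x)|+Ch|\nabla e(x)|$. Therefore
\[
|\alpha^J|^2\leq h^{-2}\sum_{K\in\mathcal T_J}|K\cap\Omega|\sum_{z\text{ vertex of }K}e(z)^2\leq C\|e\|_h^2.
\]
Now $S\alpha$ and $v$ agree at all good nodes, so $S_0\alpha=Pv=v$.

It follows that $\|v\|_a^2=S_0^*v\cdot\alpha\leq C|S_0^*v|\,\|v\|_a$, which is the lower bound for $S_0S_0^*$. The other two claims follow from $S_0=S-E$, \eqref{eq:sup}, and Lemmas \ref{lem:upper} and \ref{lem:E}.
\end{proof}

\begin{theorem}\label{thm:app}
Let $\Bd\leq1$. There is $u_h\in V$ with $\|u-u_h\|_a\leq Ch$, $\|u_h\|_a+\gamma\|u_h\|_\Gamma\leq C$, and
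\[
\sum_{K\in\mathcal T_J}\|u_h\|_{W^{1,\infty}(K\cap\Omega)}^2\leq Ch^{-d},\qquad\|\nabla u_h\|_{L^\infty(\Omega)}^2\leq Ch^{1-d},\qquad\|u_h\|_{L^\infty(\Omega)}^2\leq C(1+h^{3-d}).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:reg}, $u$ has an extension $U$ with $\|U\|_{H^2(\R^d)}\leq C$. Put $U_j=Q_jU$ and $u_h=PU_J$. By \eqref{eq:jackson}, we have $\|u-U_J\|_h\leq Ch$, $\|U_J\|_{H^1(\R^d)}\leq C$ and $\|U_j-U_{j-1}\|_{\R^d}\leq Cr_j^2$. Telescoping and inverse inequalities give
\[
\|\nabla U_J\|_\infty\leq C\sum_{j\leq J}r_j^{1-d/2}\leq Ch^{(1-d)/2},\qquad\|U_J\|_\infty\leq C\sum_{j\leq J}r_j^{2-d/2}\leq C(1+h^{(3-d)/2}).
\]
Let $\chi$ be the right side of \eqref{eq:bad} for $v=U_J$, so that $u_h=U_J-\chi$ on $\Omega$. An inverse inequality, \eqref{eq:jackson}, and Lemma \ref{lem:hardy} applied to $\nabla U$ give
\[
|U_J|_\bad\leq C\|\nabla U_J\|_{\Sigma_{Ch}}\leq Ch^{1/2}.
\]
Hence
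\[
\|\chi\|_h\leq C(\tau h)^{1/2}\leq Ch,\qquad\|\chi\|_{H^1(\R^d)}\leq Ch^{1/2},\qquad\|\nabla\chi\|_\infty+h^{-1}\|\chi\|_\infty\leq Ch^{(1-d)/2}.
\]
This proves the error bound and the two $L^\infty$ bounds. The sum over $K$ is at most $Ch^{-d}\|U_J-\chi\|_{H^1(\R^d)}^2$. Finally, $\|u\|_a^2=\ell(u)\leq C$, and $\gamma\|u_h\|_\Gamma\leq\gamma\|u\|_\Gamma+\gamma^{1/2}\|u-u_h\|_a\leq C$.
\end{proof}

\section{Generalization Error}

Lemma \ref{lem:dec} involves the sample only through a few random matrices and vectors. We estimate these directly, so no uniform bound over a class of networks is needed.

\begin{theorem}\label{thm:gen}
Let $\Bd\leq1$ and let $u_h$ be as in Theorem \ref{thm:app}. With probability at least $1-Ch^{d+2}$, the following hold for all $v\in V$ and $\alpha,\alpha'\in\R^p$:
\begin{gather}
|(\ha-a)(v+E\alpha,S\alpha')|\leq CJ^{-1/2}(\|v\|_a+[\alpha])\,|\alpha'|,\label{eq:G1}\\
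\|\hM\|+\|D\hM D^{-1}\|\leq C,\label{eq:G2}\\
|R|\leq Ch,\qquad|D\hb|\leq Ch^{1/4}.\label{eq:G3}
\end{gather}
\end{theorem}
\begin{proof}
\emph{Step 1: matrices.} Let $\Psi$ be a deterministic vector of at most $Ch^{-d}$ Lipschitz functions such that, for every unit vector $y$,
\begin{equation}\label{eq:Psi}
\|y\cdot\Psi\|_{h,\infty}\leq C,\qquad\|y\cdot\Psi\|_{H^1(\Sigma)}\leq C,\qquad\|y\cdot\Psi\|_a\leq Ch^{-1/4}.
\end{equation}
We show that $\|(\ha-a)(\Phi,\Psi^T)\|\leq CJ^{-1/2}$ with probability at least $1-Ch^{d+2}$. Up to the factors $|\Omega|$ and $|\Gamma|$, the matrix $\ha(\Phi,\Psi^T)$ is the sum of the sample means of
\[
Z_1=(\nabla\Phi\,\nabla\Psi^T)(X),\qquad Z_2=\gamma(\Phi\Psi^T)(Y),\qquad Z_3=(w\Phi\Psi^T)(X).
\]
The sample sizes are $k_1=k_2=N$ and $k_3=n$. By \eqref{eq:sizes},
\[
h^{-d}/\tau\leq N/J^2,\qquad h^{2-d}/\tau\leq n/J^2.
\]
The pointwise bounds in \eqref{eq:sup} and \eqref{eq:Psi} therefore give $\|Z_i\|\leq Ck_i/J^2$ and
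\[
\EE|Z_i^T\alpha|^2\leq Ck_iJ^{-2}\|S\alpha\|_a^2\leq Ck_iJ^{-2}|\alpha|^2.
\]
For the other variance let $|y|=1$. For $Z_1$ and $Z_3$ we integrate separately over $\Omega\setminus\Sigma$ and $\Sigma$. Lemma \ref{lem:basic} and \eqref{eq:Psi} give
\begin{align*}
\EE|Z_1y|^2&\leq Ch^{-d}h^{-1/2}+Ch^{-d}/\tau,\\
\EE|Z_2y|^2&\leq C\gamma h^{2-d}\tau^{-1}h^{-1/2},\\
\EE|Z_3y|^2&\leq C\kappa h^{-1/2}+Ch^{2-d}/\tau.
\end{align*}
Each right side is at most $Ck_i/J^2$. Lemma \ref{lem:conc}(1) with $x=(2d+2)J$ proves the claim.

Now choose orthonormal coordinates $y$ on $V\times\R^p$ for the norm $(\|v\|_a^2+[\alpha]^2)^{1/2}$, and define $\Psi$ by $y\cdot\Psi=v+E\alpha$. Lemma \ref{lem:E} and Proposition \ref{prop:frame} give \eqref{eq:Psi}, and we obtain \eqref{eq:G1}.

Next take $\Psi=D^{-1}\Phi$. Here \eqref{eq:Psi} follows from \eqref{eq:sup} and Lemma \ref{lem:upper}. We obtain $\|(\hM-M)D^{-1}\|\leq C$. Together with $\|D\|\leq1$ and Lemma \ref{lem:upper}, this gives \eqref{eq:G2}.

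\emph{Step 2: vectors.} The vectors $R$ and $\hb$ are linear combinations, with bounded coefficients, of sample means of the five random vectors below. Lemmas \ref{lem:basic} and \ref{lem:upper} and Theorem \ref{thm:app} give the following bounds, up to constant factors, in the notation of Lemma \ref{lem:conc}(2).
\[
\begin{array}{l|c|c|c|c}
Z&k&\EE|Z|^2&\varsigma^2&B\\
\hline
(\nabla\Phi\,\nabla u_h)(X)&N&h^{-d}&h^{1-d}&h^{-d-1/2}/J\\
\gamma(u_h\Phi)(Y)&N&h^{-d}/J^2&h^{-d}/J^2&h^{-d-1/2}/J\\
(wu_h\Phi)(X),\ (f\Phi)(X),\ (q\Phi)(Y)&n&\kappa&1+h^{3-d}&\kappa^{1/2}h^{-d/2}/J
\end{array}
\]
In the first and third rows, $\EE|Z|^2$ is estimated by \eqref{eq:cell} and the sum over $K$ in Theorem \ref{thm:app}. In these rows $\varsigma^2$ is estimated by $\|S\alpha\|_a\leq C|\alpha|$ and the $L^\infty$ bounds. In the second row we used $\gamma\|u_h\|_\Gamma\leq C$, $|\Phi|^2\leq Ch^{-d}/J^2$ and $\varsigma^2\leq\EE|Z|^2$. The last column is a product of $L^\infty$ bounds.

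Apply Lemma \ref{lem:conc}(2) with $x=(d+2)J$. By \eqref{eq:sizes} and $J(1+h^{3-d})\leq C\kappa$, all five means are within $Ch$ of their expectations, with probability at least $1-5h^{d+2}$.

Since $\EE R\cdot\alpha=a(u_h-u,S\alpha)$, we have $|\EE R|\leq Ch$. By \eqref{eq:level}, the level $j$ part of $\EE\hb=\ell(\Phi)$ has norm at most $Cr_j^{1/2}$. Thus $|D\EE\hb|^2\leq C\sum_j(h/r_j)^{1/2}r_j\leq Ch^{1/2}$. This proves \eqref{eq:G3}.
\end{proof}

\section{Optimization Error}

We first analyze the linear iteration. The crude bound $[\alpha]\leq CJh|\alpha|$ would cost a factor $J$ in the error. We avoid this loss by showing that $|D\alpha_t|$ stays small.

\begin{proposition}\label{prop:lin}
There are constants $\eta_0>0$ and $\rho\in(0,1)$ such that, with probability at least $1-Ch^{d+2}$, we have $0\leq\eta_0\hM\leq I$ and
\[
|\alpha_t|\leq C\Bd,\qquad\|S\alpha_t-u\|_a\leq C\Bd(\rho^t+h)\qquad\text{for all }0\leq t\leq h^{-1/2}.
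\]
\end{proposition}
\begin{proof}
Both $\alpha_t$ and $u$ are linear in $(f,q)$, so we may assume $\Bd=1$. Work on the event of Theorem \ref{thm:gen}. By \eqref{eq:G2} and Proposition \ref{prop:frame}, we can fix a constant $\eta_0$ with $0\leq\eta_0\hM\leq I$ and $\|I-\eta_0S_0S_0^*\|\leq1-c$. From \eqref{eq:zeta}, Lemma \ref{lem:E}, \eqref{eq:G1} and \eqref{eq:G3},
\[
|\zeta_t|\leq C(Jh+J^{-1/2})\|e_t\|_a+C[\alpha_t]+Ch.
\]
For $J\geq J_0$, Lemma \ref{lem:dec} then gives $\|e_{t+1}\|_a\leq\rho\|e_t\|_a+C([\alpha_t]+h)$ with a constant $\rho<1$. Since $\|e_0\|_a\leq C$ and $G_t=S_0^*e_t+\zeta_t$,
\begin{equation}\label{eq:rec}
\|e_t\|_a+|G_t|\leq C\Big(\rho^t+h+\max_{k\leq t}[\alpha_k]\Big).
\end{equation}

Let $m=\max_{t\leq h^{-1/2}}|\alpha_t|$. Summing \eqref{eq:rec} over $t$ and using $[\alpha_k]\leq CJhm$ gives $m\leq C+CJh^{1/2}m$. Hence $m\leq C$ for $J\geq J_0$, and
\begin{equation}\label{eq:late}
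|DG_t|\leq|G_t|\leq C(\rho^t+Jh)\qquad(t\leq h^{-1/2}).
\end{equation}
On the other hand, $G_t=-(I-\eta_0\hM)^t\hb$. By \eqref{eq:G2} and \eqref{eq:G3}, there is a constant $C_1\geq1$ with
\begin{equation}\label{eq:early}
|DG_t|=\big|(I-\eta_0D\hM D^{-1})^tD\hb\big|\leq C2^{C_1t}h^{1/4}.
\end{equation}
Use \eqref{eq:early} for times up to $J/(8C_1)$ and \eqref{eq:late} afterwards. For $t\leq h^{-1/2}$ this gives
\[
|D\alpha_t|\leq\eta_0\sum_{k<t}|DG_k|\leq C\big(h^{1/8}+\rho^{J/(8C_1)}+Jh^{1/2}\big)\leq C/J.
\]
Thus $[\alpha_t]\leq Ch$, and \eqref{eq:rec} improves to $\|e_t\|_a\leq C(\rho^t+h)$. Since $S\alpha_t-u=(u_h-u)+E\alpha_t+e_t$, the proof is complete.
\end{proof}

The next lemma realizes the features as tangent features of a network. Each subnetwork contains one first-layer neuron, called its \emph{gate}, whose $d$ weights and bias start at zero. Let $\Pi$ be the map that extracts these $p=(d+1)A$ coordinates from a parameter vector.

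\begin{lemma}\label{lem:net}
There are $m_1,m_2$ and $C_d'$, depending only on $d$, with the following property. Let $0<\delta\leq h$ and $\lambda\geq\delta^{-C_d'}$. There are a smooth $\widetilde\Phi$ with $\|\widetilde\Phi-\Phi\|_{H^1(\Omega)}\leq\delta$ and a parameter vector $W^\circ$ with entries bounded by $\lambda^2$, such that $F_\theta:=f_{W^\circ+\lambda^{-2}\theta}$ satisfies
\[
\|F_\theta-\Pi\theta\cdot\widetilde\Phi\|_{C^1(\overline\Omega)}+\|\nabla_\theta F_\theta-\Pi^T\widetilde\Phi\|_{C^1(\overline\Omega)}\leq\delta\qquad\text{for }|\theta|\leq1/\delta.
\]
Both $\widetilde\Phi$ and $W^\circ$ depend only on $\psi_1,\dots,\psi_A$, $\delta$ and $\lambda$.
\end{lemma}
\begin{proof}
The construction is in Appendix \ref{app:net}.
\end{proof}

We fix $\delta=h^{d+9}$ and $\lambda=h^{-C_d}$, where $C_d=(d+9)\max\{C_d',1\}$. Let $W^\circ$ be the corresponding vector from Lemma \ref{lem:net}, and set $\eta=\eta_0\lambda^{-4}$.

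\begin{theorem}\label{thm:opt}
Suppose $\Bd\leq C/h$. With probability at least $1-Ch^{d+2}$, gradient descent with step size $\eta$, started at any $W_0$ with $|W_0-W^\circ|\leq\lambda^{-3}$, satisfies
\[
|W_t-W^\circ|\leq\lambda^{-1},\qquad\|f_{W_t}-S\alpha_t\|_{H^1(\Omega)}\leq Ch\qquad\text{for all }0\leq t\leq h^{-1/2}.
\]
The same holds if the outer layer is held fixed.
\end{theorem}
\begin{proof}
Put $\theta_t=\lambda^2(W_t-W^\circ)$. Then $\theta_{t+1}=\theta_t-\eta_0\nabla_\theta\hL(F_{\theta_t})$ and $|\theta_0|\leq h^2$.

Let $\|v\|_e^2=\ha(v,v)+\frac1n\sum_{i\leq n}v(Y_i)^2$, summed over the entries if $v$ is vector-valued. Then
\[
|\hl(v)|\leq Ch^{-2}\|v\|_e,\qquad\|v\|_e\leq Ch^{-1/2}\|v\|_{W^{1,\infty}(\Omega)},\qquad\EE\|v\|_e^2\leq Ch^{-1}\|v\|_{H^1(\Omega)}^2.
\]
By \eqref{eq:sup}, $\|\Phi\|_e\leq Ch^{-(d+3)/2}$. By Markov's inequality, $\|\widetilde\Phi-\Phi\|_e\leq Ch^{-(d+3)/2}\delta$ with probability at least $1-h^{d+2}$. Work on the intersection of this event with that of Proposition \ref{prop:lin}. For $|\theta|\leq h^{-2}$, Lemma \ref{lem:net} gives
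\[
\|F_\theta-S\Pi\theta\|_e+\|\nabla_\theta F_\theta-\Pi^T\Phi\|_e\leq Ch^{-(d+7)/2}\delta,
\]
and each of the four functions on the left has $\|\cdot\|_e$ norm at most $Ch^{-(d+7)/2}$. Since $\nabla_\theta\hL(F_\theta)=\ha(F_\theta,\nabla_\theta F_\theta)-\hl(\nabla_\theta F_\theta)$, we conclude that
\[
\big|\nabla_\theta\hL(F_\theta)-\Pi^T(\hM\Pi\theta-\hb)\big|\leq Ch^{-d-7}\delta=Ch^2.
\]
The matrix $I-\eta_0\Pi^T\hM\Pi$ has norm at most one. As long as $|\theta_t|\leq h^{-2}$, it follows that
\[
|\theta_{t+1}-\Pi^T\alpha_{t+1}|\leq|\theta_t-\Pi^T\alpha_t|+Ch^2.
\]
Because $|\alpha_t|\leq C/h$, induction gives $|\theta_t-\Pi^T\alpha_t|\leq C(t+1)h^2$ and $|\theta_t|\leq h^{-2}$ for all $t\leq h^{-1/2}$. Therefore $|W_t-W^\circ|\leq\lambda^{-2}h^{-2}\leq\lambda^{-1}$, and
\[
\|f_{W_t}-S\alpha_t\|_{H^1(\Omega)}\leq\|F_{\theta_t}-S\Pi\theta_t\|_{H^1(\Omega)}+C|\Pi\theta_t-\alpha_t|\leq Ch.
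\]
The outer layer contains no gate coordinate. Holding it fixed only deletes some entries of the error term of size $Ch^2$, so the same induction applies.
\end{proof}

\section{Convergence Rate of DRM}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}. Let $h=2^{-J}$ with $J\geq J_0$, and let
\[
N\geq h^{-d-2},\qquad N\geq n\geq h^{-d}+Jh^{-2}.
\]
Take the network with $A\leq Ch^{-d}$ subnetworks, the scale $\lambda=h^{-C_d}$, the vector $W^\circ$ and the step size $\eta=\eta_0\lambda^{-4}$ from Section 7. The vector $W^\circ$ depends only on $\Omega$, $h$ and $\gamma$. Let $|W_0-W^\circ|\leq\lambda^{-3}$, and let $\mathcal C$ be any closed convex set containing the ball of radius $\lambda^{-1}$ about $W^\circ$, for instance the whole space. In each case below, with probability at least $1-Ch^{d+2}$, the iterates \eqref{eq:pgd} satisfy the stated bound for all $0\leq t\leq h^{-1/2}$.
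\begin{enumerate}[label=(\arabic*)]
\item For the Robin problem with $\beta\geq h$,
\[
\|f_{W_t}-u_R\|_{H^1(\Omega)}\leq C\max\{1,1/\beta\}(\rho^t+h).
\]
The factor $\max\{1,1/\beta\}$ can be omitted if $g=0$.
\item For the Neumann problem,
\[
\|f_{W_t}-u_N\|_{H^1(\Omega)}\leq C(\rho^t+h).
\]
\item For the Dirichlet problem, trained with $\gamma=1/h$ and $q=0$,
\[
\|f_{W_t}-u_D\|_{H^1(\Omega)}\leq C(\rho^t+h).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In all three cases \eqref{eq:sizes} holds. In case (1) we have $\Bd\leq C\max\{1,1/\beta\}\leq C/h$. In the other cases, and whenever $g=0$, we have $\Bd\leq C$. By Theorem \ref{thm:opt}, the unprojected iterates stay in $\mathcal C$, so they coincide with the iterates of \eqref{eq:pgd}. Theorem \ref{thm:opt} and Proposition \ref{prop:lin} give
\[
\|f_{W_t}-u\|_{H^1(\Omega)}\leq Ch+C\Bd(\rho^t+h).
\]
This proves (1) and (2). For (3), add the bound $\|u-u_D\|_{H^1(\Omega)}\leq Ch$ from Lemma \ref{lem:reg}.
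\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:informal}]
Take $T=\lceil J/\log_2(1/\rho)\rceil$, so that $\rho^T\leq h$, and $T\leq h^{-1/2}$ for large $J$. For $N=n$, take the largest $J$ with $h^{-d-2}\leq n$. For $d\geq3$ with oversampling, take the largest $J$ with $2h^{-d}\leq n$, and put $N=h^{-d-2}$. For large $n$, both choices satisfy the hypotheses of Theorem \ref{thm:main}, and $h^{d+2}\leq C/n$.
\end{proof}

\begin{remark}[unbounded boundary data]\label{rem:unbounded}
If $N=n$ and $g$ is only in $H^{1/2}(\Gamma)$, Theorem \ref{thm:main} holds with probability at least $1-Ch$. To see this, drop $\|q\|_{L^\infty(\Gamma)}$ from $\Bd$. Boundedness of $q$ was used in two places.

The first is the bound $|\hl(v)|\leq Ch^{-2}\|v\|_e$. It holds as soon as $\frac1n\sum_iq(Y_i)^2\leq h^{-1}\|q\|_\Gamma^2$, which has probability at least $1-Ch$ by Markov's inequality.

The second is the deviation of the sample mean of $(q\Phi)(Y)$, where $\Bd\leq1$. Extend $q$ to $\widetilde q\in H^1(\R^d)$ and put $q_h=Q_J\widetilde q$. By \eqref{eq:trace} and \eqref{eq:jackson}, $\|q-q_h\|_\Gamma^2\leq Ch$. Using \eqref{eq:level} and $|\Phi^J|^2\leq Ch^{-d}$, we get
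\[
\|q\Phi\|_\Gamma^2\leq C\sum_{j<J}r_j^{2-d}+Ch^{-d}\|q-q_h\|_\Gamma^2+Ch\sum_z\sup_{\omega_{J,z}}q_h^2\leq Ch^{1-d}.
\]
Since $n\geq h^{-d-2}$, Chebyshev's inequality shows that the deviation exceeds $h$ with probability at most $Ch$.
\end{remark}

The construction can be moved from the initialization into the projection set. This allows an overparameterized network with a random initialization of the type used in \cite{JLW}.

\begin{corollary}\label{cor:random}
Let $k_d=m_1(d+1)+m_2(m_1+1)$, and use $A\lceil\lambda(2\lambda^6)^{k_d}\rceil$ subnetworks. Draw the inner parameters independently and uniformly from $[-2\lambda^2,2\lambda^2]$, and set the outer layer to zero. There is an affine subspace $\mathcal C$, depending only on $W_0$ and $W^\circ$, for which the conclusions of Theorem \ref{thm:main} hold with $W_{t+1}$ in place of $W_t$.
\end{corollary}
\begin{proof}
Following \cite{KK,JLW}, divide the subnetworks into $A$ equal groups. A member of group $s$ has all its $k_d$ inner parameters within $\lambda^{-4}$ of those of the $s$th subnetwork of $W^\circ$ with probability $(2\lambda^6)^{-k_d}$. Every group contains such a member, except with probability at most $Ae^{-\lambda}\leq Ch^{d+2}$. Select one from each group.

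Let $\mathcal C$ prescribe the outer parameters of $W^\circ$ for the selected subnetworks and zero outer parameters for all others. The inner gradient vanishes at $W_0$, so the first step only sets the outer layer. The selected parameters are then within $(k_dA)^{1/2}\lambda^{-4}\leq\lambda^{-3}$ of $W^\circ$, and the other subnetworks never contribute. Now apply Theorem \ref{thm:opt} with the outer layer held fixed, and conclude as in Theorem \ref{thm:main}.
\end{proof}

We close with lower bounds that show how much room is left. The arguments are of standard type. For (1), compare \cite{Heinrich,Lu}. Part (4) adapts the slow growth argument of Wojtowytsch and E \cite{WE}; see also \cite{NY}. Fix one of the three boundary conditions, and let $\mathcal P$ be the class of problems with $w=1$, $g=0$ and $\|f\|_{L^\infty(\Omega)}\leq1$.

\begin{proposition}\label{prop:lower}
Fix any $m_1,m_2$, on which the constants may depend, and let $\epsilon>0$ be small. Errors are measured in $H^1(\Omega)$.
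\begin{enumerate}[label=(\arabic*)]
\item Consider an estimator that uses the values of $f$ at $n$ points chosen independently of $f$. For some problem in $\mathcal P$, its error is at least $cn^{-1/d}$ with probability at least $1/2$.
\item Suppose every solution in $\mathcal P$ is within $\epsilon$ of a network with $A$ subnetworks and parameters bounded by $B\geq2$. Then $A\log(AB/\epsilon)\geq c\epsilon^{-d}$.
\item Consider the Neumann problems with $f=1$, $g=0$ and constant $w\in[1,2]$. Run $T$ gradient steps for $\hL$ on a linear model whose features, initial value and step sizes do not depend on $w$. If for each $w$ the error is at most $\epsilon$ with probability at least $1/2$, then $T\geq c\log(1/\epsilon)$.
\item There is a problem in $\mathcal P$ with the following property, for every width and every sample. Suppose that $W_0\in\mathcal C$ has zero outer layer and that $\nabla_W\hL$ is $\eta^{-1}$-Lipschitz on $\mathcal C$. If $f_{W_T}$ has error at most $\epsilon$, then $A\eta T\geq c\epsilon^{4-d}$. In particular, if $\eta\leq C/A$, as in \cite{JLW}, then $T\geq c\epsilon^{4-d}$.
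\end{enumerate}
\end{proposition}
\begin{proof}
Divide a fixed cube inside $\Omega$ into $k^d$ cubes $z_i+(0,r)^d$, so that $r$ is comparable to $1/k$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|+|\Delta\chi|\leq1$. For $\xi\in\{\pm1\}^{k^d}$ put
\[
u_\xi(x)=r^2\sum_i\xi_i\,\chi((x-z_i)/r),\qquad f_\xi=-\Delta u_\xi+u_\xi.
\]
Each $u_\xi$ solves a problem in $\mathcal P$. Each bump has squared $H^1$ norm at least $cr^{d+2}$, and $\|\nabla u_\xi\|_\Omega=c_1r$ for a constant $c_1>0$.

(1) Choose $k$ with $2n\leq k^d\leq Cn$, and draw $\xi$ uniformly. Given the observations, the signs on the at least $k^d/2$ unsampled cubes are independent and uniform. On each such cube, at least one of the two signs leaves a squared error of at least $cr^{d+2}$. With probability at least $1/2$ this happens on at least half of them, and then the total error is at least $cr$. Hence the same is true for some fixed $\xi$.

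(2) The Varshamov--Gilbert bound gives $e^{ck^d}$ functions $u_\xi$ at mutual distance at least $cr$. Choose $r$ comparable to $\epsilon$ so that this distance exceeds $4\epsilon$. For parameters bounded by $B$, the map $W\mapsto f_W$ is $CAB^4$-Lipschitz from the maximum norm to $H^1(\Omega)$. Its image therefore has an $\epsilon$-net of cardinality at most $\exp(CA\log(AB/\epsilon))$. No point of the net is within $2\epsilon$ of two of the chosen functions, and the claim follows.

(3) The solution is $1/w$. For a fixed sample, the gradient is affine in the coefficients and affine in $w$. The mean of the output over $\Omega$ is therefore a polynomial $p_T(w)$ of degree at most $T$. By Fubini's theorem, for some sample we have $|1-wp_T(w)|\leq C\epsilon$ on a set $U\subset[1,2]$ of measure at least $1/2$. The Remez inequality \cite{BE} states that $\sup_I|Q|\leq(4|I|/|U|)^{\deg Q}\sup_U|Q|$ for a polynomial $Q$ and an interval $I\supset U$. Taking $I=[0,2]$ and evaluating at $w=0$ gives $1\leq16^{T+1}C\epsilon$.

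(4) Choose $r$ comparable to $\epsilon$ with $c_1r\geq2\epsilon$. Let $\mathcal H$ be the class of functions computed by one second-layer neuron with arbitrary weights. It is bounded by one and has finite pseudo-dimension \cite{KM}. Chaining \cite{VW} then gives $\EE_\xi\sup_{\varphi\in\mathcal H}|\sum_i\xi_i\varphi(y_i)|\leq Ck^{d/2}$ for any $k^d$ points $y_i$. Since
\[
\int_\Omega\varphi\,\Delta u_\xi=r^d\int_{(0,1)^d}\Delta\chi(y)\sum_i\xi_i\,\varphi(z_i+ry)\,dy,
\]
we can fix $\xi$ with $\sup_{\varphi\in\mathcal H}|\int_\Omega\varphi\,\Delta u_\xi|\leq Cr^{d/2}$. Constants integrate to zero against $\Delta u_\xi$.

For this problem $\hL(f_{W_0})=0$ and $\hL\geq-1/2$. By the Lipschitz hypothesis, each step of PGD lowers $\hL$ by at least $|W_{t+1}-W_t|^2/(2\eta)$. Hence $|W_T-W_0|^2\leq\eta T$, and the outer weights of $W_T$ have $\ell^1$ norm at most $(m_2A\eta T)^{1/2}$. If the error is at most $\epsilon$, then
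\[
\tfrac12c_1^2r^2\leq\int_\Omega\nabla u_\xi\cdot\nabla f_{W_T}=-\int_\Omega f_{W_T}\Delta u_\xi\leq C(A\eta T)^{1/2}r^{d/2}.
\]
Rearranging proves the claim.
\end{proof}

\section{Conclusion}

With a suitable initialization, gradient descent trains a three-layer tanh network with $O(\epsilon^{-d})$ parameters to $H^1$ accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps, under each of the three classical boundary conditions. The standard deep Ritz loss needs $O(\epsilon^{-d-2})$ samples for this. With oversampling of the data-free terms and $d\geq3$, the optimal number $O(\epsilon^{-d})$ of data values suffices.

Several questions remain. We have not tracked how the constants depend on $d$, and they are large. We do not know whether a logarithmic iteration count is possible with weights of moderate size, or with an initialization and a projection set that both ignore the geometry of $\Omega$. The logarithmic lower bound covers linear models only, so it does not exclude faster training outside the linearized regime.

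\appendix

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

Assume $\|f\|_\Omega+\|q\|_{H^{1/2}(\Gamma)}\leq1$, and let $a_0$ be the form $a$ with $\gamma=0$. The energy estimate gives $\|u\|_{H^1(\Omega)}\leq C$, and Dirichlet regularity \cite{Grisvard} gives $\|u_D\|_{H^2(\Omega)}\leq C$. Thus $q-\partial_\nu u_D$ is the trace of some $z$ with $\|z\|_{H^1(\Omega)}\leq C$. By Green's formula, $e=u-u_D$ satisfies
\[
a_0(e,v)+\int_\Gamma(\gamma e-z)v=0\qquad\text{for all }v\in H^1(\Omega).
\]
Taking $v=\gamma e-z$ gives $\gamma a_0(e,e)\leq a_0(e,z)$, and hence $\gamma\|e\|_{H^1(\Omega)}\leq C$. Since $u=e$ on $\Gamma$, we also get $\gamma\|u\|_{H^{1/2}(\Gamma)}\leq C$. Finally,
\[
-\Delta u+u=f+(1-w)u\ \text{ in }\Omega,\qquad\partial_\nu u=q-\gamma u\ \text{ on }\Gamma.
\]
The right sides are bounded in $L^2(\Omega)$ and $H^{1/2}(\Gamma)$ uniformly in $\gamma$. Neumann regularity \cite{Grisvard} gives $\|u\|_{H^2(\Omega)}\leq C$.\qed

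\section{Proof of Lemma \ref{lem:net}}\label{app:net}

Call a quantity \emph{moderate} if it is bounded by a power of $1/\delta$ whose exponent depends only on $d$. The numbers $A$, $1/h$ and $1/\tau$ are moderate. In this appendix, constants depend only on $d$.

\emph{Step 1: the first layer.} Let $\mathcal L$ be the set of affine functions $1-y_i+y_k$ in \eqref{eq:hat}. Then $\Lambda=\min\mathcal L-\min(\mathcal L\cup\{0\})$. For $\varkappa\geq1$ and nonempty $\mathcal K\subset\mathcal L\cup\{0\}$, define a smooth function $m_{\mathcal K}$ recursively. Put $m_{\{l\}}=l$. For a larger set, fix distinct $l,l'\in\mathcal K$ and put
\[
m_{\mathcal K}=H\,m_{\mathcal K\setminus\{l'\}}+(1-H)\,m_{\mathcal K\setminus\{l\}},\qquad H=\tfrac12\big(1+\sigma(\varkappa(l'-l))\big).
\]
The true minimum obeys the same recursion with $\mathbf 1_{l'>l}$ in place of $H$. So the errors $e_{\mathcal K}=m_{\mathcal K}-\min\mathcal K$ satisfy
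\[
e_{\mathcal K}=He_{\mathcal K\setminus\{l'\}}+(1-H)e_{\mathcal K\setminus\{l\}}+(H-\mathbf 1_{l'>l})\big[\min(\mathcal K\setminus\{l'\})-\min(\mathcal K\setminus\{l\})\big].
\]
The bracket is $C$-Lipschitz and is bounded in absolute value by $|l'-l|$. Also $|H-\mathbf 1_{l'>l}|+\varkappa^{-1}|\nabla H|\leq Ce^{-2\varkappa|l'-l|}$. Induction on $|\mathcal K|$ gives
\[
|e_{\mathcal K}|\leq C/\varkappa,\qquad|\nabla e_{\mathcal K}|\leq C\sum_{l\neq l'}e^{-\varkappa|l'-l|}\quad\text{almost everywhere}.
\]
Each difference $l'-l$ is a nonconstant affine function. Hence $m_{\mathcal L}-m_{\mathcal L\cup\{0\}}$ approximates $\Lambda$ in $H^1([-2/h,2/h]^d)$ with error at most $Ch^{-d/2}\varkappa^{-1/2}$.

This approximant is a fixed polynomial in the variables $y_i$ and $\sigma(\varkappa(l'-l))$. In that polynomial, replace each variable $y_i$ by $\sigma(\epsilon_1y_i)/\epsilon_1$. On the same cube, the $C^1$ error of this replacement is at most $C\varkappa h^{-3}\epsilon_1^2$. Now substitute $y=(x-z)/r_j$ and multiply by the normalizing factor of $\psi_s$. For suitable moderate $\varkappa$ and $1/\epsilon_1$, we obtain an approximation of $\psi_s$ in $H^1(\Omega)$ to within any prescribed power of $\delta$. It is a polynomial of bounded degree, with moderate coefficients, in the outputs of a bounded number $m_1-1$ of first-layer neurons with moderate weights.

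\emph{Step 2: the second layer.} Polynomials of bounded degree in $z\in[-1,1]^{m_1-1}$ are spanned by a fixed finite family of powers $(e\cdot z)^k$. Fix $t_0$ with $\sigma^{(k+1)}(t_0)\neq0$ for all exponents $k$ that occur. We use the classical finite difference formula \cite{Pinkus,DLM}
\[
\frac1{\epsilon_2^k\,\sigma^{(k+1)}(t_0)}\sum_{i=0}^k(-1)^{k-i}\binom ki\sigma'(t_0+i\epsilon_2t)=t^k+O(\epsilon_2),
\]
which holds in $C^1$ on bounded intervals. For a suitable moderate $1/\epsilon_2$ we obtain functions
\[
\widetilde\psi_s(x)=\sum_{k=1}^{m_2/2}a_{s,k}\,\sigma'(z_{s,k}(x))
\]
such that $\widetilde\Phi=(x_i\widetilde\psi_s)_{i,s}$ satisfies $\|\widetilde\Phi-\Phi\|_{H^1(\Omega)}\leq\delta$. Here $m_2$ is an even number depending only on $d$, each $z_{s,k}$ is an affine function of the first-layer outputs, and all coefficients are moderate.

\emph{Step 3: the gate.} Add to subnetwork $s$ one more first-layer neuron, with output $\varrho_s(x)$ and with zero weights and bias. Let $W^\circ$ consist of the parameters of the subnetworks
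\[
\frac\lambda2\sum_{k=1}^{m_2/2}a_{s,k}\Big[\sigma\big(z_{s,k}(x)+\lambda\varrho_s(x)\big)-\sigma\big(z_{s,k}(x)-\lambda\varrho_s(x)\big)\Big].
\]
Its entries are at most $\lambda^2$ if $C_d'$ is large enough.

Put $\epsilon=1/\lambda$ and perturb all parameters by $\epsilon^2\theta$. The output of the gate becomes $\sigma(\epsilon^2t_s)$, where $t_s=\sum_{i=0}^d(\Pi\theta)_{i,s}x_i$. The output of subnetwork $s$ becomes $\epsilon^{-1}\mathcal G_s(\epsilon,\theta,x)$, where
\[
\mathcal G_s=\sum_{k,\pm}\Big(\pm\frac{a_{s,k}}2+\epsilon^3\theta'_{k,\pm}\Big)\,\sigma\Big(z_{s,k,\pm}(x;\epsilon^2\theta)+(\pm1+\epsilon^3\theta''_{k,\pm})\frac{\sigma(\epsilon^2t_s)}\epsilon\Big)+\epsilon^3\theta'''.
\]
Here $\theta'_{k,\pm}$, $\theta''_{k,\pm}$ and $\theta'''$ are coordinates of $\theta$, and $z_{s,k,\pm}(x;\epsilon^2\theta)$ are the two copies of $z_{s,k}(x)$ with perturbed parameters.

Since $\sigma(\epsilon^2t)/\epsilon=\epsilon t\int_0^1\sigma'(\epsilon^2tv)\,dv$, the function $\mathcal G_s$ is smooth up to $\epsilon=0$. All derivatives of $\sigma$ are bounded. Hence the derivatives of $\mathcal G_s$ in $(\epsilon,\theta,x)$ up to order four are moderate, uniformly for $0\leq\epsilon\leq1$, $|\theta|\leq1/\delta$ and $x\in[0,1]^d$. Moreover,
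\[
\mathcal G_s(0,\theta,x)=0,\qquad\partial_\epsilon\mathcal G_s(0,\theta,x)=t_s\widetilde\psi_s(x).
\]
Taylor's formula therefore gives
\[
F_\theta(x)-\Pi\theta\cdot\widetilde\Phi(x)=\epsilon\sum_{s=1}^A\int_0^1(1-v)\,\partial_\epsilon^2\mathcal G_s(v\epsilon,\theta,x)\,dv.
\]
The right side and its derivatives $\nabla_x$, $\nabla_\theta$ and $\nabla_x\nabla_\theta$ are bounded by $1/\lambda$ times a moderate quantity that does not depend on $\lambda$. Choosing $C_d'$ large enough completes the proof.\qed

\end{document}
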